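# Nested Expectations with Optimal Quadrature Rules: Sharp Rates for Every Outer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Monte Carlo, its multilevel and quasi-Monte Carlo versions, and nested kernel quadrature all return a weighted sum of values of an outer function $f$ at inner quadrature estimates. We determine how fast such a rule can converge for integrands of mixed Sobolev smoothness when all nodes and weights are free. For every nonconstant locally Lipschitz $f$, the optimal exponent is given by a Besov–Morrey condition on $f$. A single rule, whose nodes and weights do not depend on $f$, attains it. The lower bound couples the two stages, and for $f=\max(\cdot,0)$ it is polynomially larger than the error of either stage alone. For this $f$ we also show that nonnegative outer weights force the costs of the two stages to multiply.

## 1 Introduction

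We study how many evaluations of $g$ are needed to estimate

$$
I(g):=\int_\Theta f(J(\theta))\,q(\theta)\,d\theta,\qquad J(\theta):=\int_{\mathcal X}g(x,\theta)\,p_\theta(x)\,dx. \tag{1}
$$

Here $q$ and $p_\theta$ are the densities of known distributions $\mathbb Q$ and $\mathbb P_\theta$, and $f:\mathbb R\to\mathbb R$ is known. In risk management and value-of-information analysis, $f$ is typically the hockey-stick function $z_+=\max(z,0)$.

Chen, Naslidnyk and Briol (2025) introduced *nested kernel quadrature (NKQ)*. Suppose that $g$ has smoothness $s_{\mathcal X}$ in $x$ and $s_\Theta$ in $\theta$, and that $f$ has $s_\Theta+1$ bounded derivatives. Their bound on the cost of reaching error $\Delta$ is then $\tilde{\mathcal O}(\Delta^{-d_{\mathcal X}/s_{\mathcal X}-d_\Theta/s_\Theta})$. Their weights are optimised one stage at a time, and they leave open what is globally optimal when $f$ is nonlinear. They also ask for lower bounds that do not reduce to a one-stage problem. Finally, all three of their applications involve a maximum, which their theorem does not cover.

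We address these questions for the whole family of nested quadrature rules. Section 3 constructs a multilevel rule that does not depend on $f$. Section 4 gives a condition on $f$ that is necessary for *any* rule in the family to converge at a given rate, and sufficient for *this* rule to do so up to logarithms.

For example, take $d_{\mathcal X}=d_\Theta=1$ and $s_{\mathcal X}=s_\Theta=2$, where the NKQ bound is $\tilde{\mathcal O}(\Delta^{-1})$. For $f\in C^3$ the optimal cost is $\Delta^{-2/5}$ up to logarithms, and no weaker Hölder assumption guarantees this. For $f=z_+$ the optimal cost has exact order $\Delta^{-18/25}$, rising to $\Delta^{-9/10}$ if the outer weights must be nonnegative. Taken separately, the two stages cost only $\Delta^{-2/5}$ and $\Delta^{-1/2}$.

## 2 Background

**Notation.** Let $\mathcal X=[0,1]^{d_{\mathcal X}}$ and $\Theta=[0,1]^{d}$, writing $d=d_\Theta$ and $s=s_\Theta$. The orders $s_{\mathcal X}>d_{\mathcal X}/2$ and $s>d/2$ are integers. The norm of $W_2^i(\Theta)$ is $\|\cdot\|_i$. The class $\mathcal G_S$ is the ball of radius $S$ in $W_2^{s_{\mathcal X}}(\mathcal X)\otimes W_2^s(\Theta)$, with norm

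$$
\|g\|_{\rm mix}^2=\sum_{|\mu|\le s}\int_\Theta\|\partial_\theta^\mu g(\cdot,\theta)\|^2_{W_2^{s_{\mathcal X}}}\,d\theta .
$$

The optimal randomised rates for ordinary integration in the two Sobolev spaces are $n^{-\alpha}$ and $n^{-\beta}$ (Bakhvalov, 1959; Novak, 1988), where

$$
\alpha=\frac{s_{\mathcal X}}{d_{\mathcal X}}+\frac12>1,\qquad \beta=\frac sd+\frac12>1 .
$$

We write $\mathbb QG=\int G\,d\mathbb Q$ and $\nabla_\delta f(z)=f(z+\delta)-f(z)$. The local Hölder class of order $\gamma$ is $C^\gamma$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed data of the problem, including $f$ and $S$, but never on $g$, the budget or a scale parameter.

**Existing Methods for Nested Expectations.** Nested Monte Carlo costs $\mathcal O(\Delta^{-3})$ or $\mathcal O(\Delta^{-4})$ (Rainforth et al., 2018), and multilevel Monte Carlo can reduce this to $\mathcal O(\Delta^{-2})$ (Giles and Goda, 2019). For sufficiently regular integrands, nested and multilevel randomised quasi-Monte Carlo reach nearly $\Delta^{-10/9}$ and $\Delta^{-8/9}$ (Bartuska et al., 2023, 2024). Gilch et al. (2020) and Kaarnioja and Schillings (2024) combine the two stages in a sparse tensor product. Chen et al. (2025) also propose a multilevel method, MLKQ, with cost $\tilde{\mathcal O}(\Delta^{-1-d_{\mathcal X}/(2s_{\mathcal X})-d/(2s)})$. Median estimators converge super-polynomially when $g$ and $f\circ J$ are analytic (Bartuska et al., 2026).

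These are all upper bounds. The lower bounds of Heinrich and Sindambiwe (1999) and Heinrich (2023) concern the linear problem of recovering $J$. The question of two-stage lower bounds is raised again in Chen (2026).

**Nested Quadrature Rules.** Following equation (9) of Chen et al. (2025), a *nested quadrature rule* is

$$
\hat I(g)=\sum_{t=1}^T w_t\,f\Big(\sum_{i=1}^{N_t}w_{i,t}\,g(x_i^{(t)},\theta_t)\Big). \tag{2}
$$

We allow signed weights and repeated $\theta_t$, so (2) includes every estimator of $I$ above except the median. Our main lower bounds cover the larger class of *additive rules*

$$
\hat I(g)=\sum_{t=1}^T\varphi_t\big(g(x_1^{(t)},\theta_t),\dots,g(x_{N_t}^{(t)},\theta_t)\big), \tag{3}
$$

where the $\varphi_t$ are arbitrary locally bounded Borel functions. This also permits jackknifing, smoothing of $f$ and nonlinear inner estimates.

The number $T$, the sizes $N_t\ge1$, the nodes, the weights and the $\varphi_t$ may be random, with the usual joint measurability. They may depend on $f$, $S$ and the distributions, but not on $g$. The *cost* is $\mathbb E\sum_tN_t$. Summands of (3) that share a $\theta_t$ can be merged, so no evaluation need be counted twice. Define

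$$
e_n(f,S):=\inf\Big\{\sup_{g\in\mathcal G_S}\big(\mathbb E|\hat I(g)-I(g)|^2\big)^{1/2}:\ \hat I\text{ additive, of cost at most }n\Big\}.
$$

## 3 A Universal Nested Quadrature Rule

**Stage I.** Let $N_\ell=2^{\ell d_{\mathcal X}}$. Let $\Pi_\ell$ denote kernel interpolation in $x$ on the grid of mesh $2^{-\ell}/s_{\mathcal X}$, for a kernel whose reproducing kernel Hilbert space is norm-equivalent to $W_2^{s_{\mathcal X}}(\mathcal X)$. Draw independent uniform points $U_1,\dots,U_{N_\ell}$ in $\mathcal X$ and set

$$
J_\ell(\theta):=\int_{\mathcal X}\Pi_\ell g(x,\theta)\,p_\theta(x)\,dx+\frac1{N_\ell}\sum_{i=1}^{N_\ell}(g-\Pi_\ell g)(U_i,\theta)\,p_\theta(U_i). \tag{4}
$$

This is kernel quadrature with a Monte Carlo correction, as in Oates et al. (2017). It is a weighted sum of $\mathcal O(N_\ell)$ values of $g(\cdot,\theta)$. The same points serve for every $\theta$, so its error is a smooth function of $\theta$.

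**Stage II.** Split $\Theta$ into cubes $D$ of side $h$, where $1/h\in\mathbb N$. Split each $D$ into $m_0^d$ equal subcubes $D_i$, where $m_0$ is a large constant. Independently draw $\theta_i,\theta_i'\sim\mathbb Q(\cdot\mid D_i)$, and put

$$
\mathbb M=\sum_i\mathbb Q(D_i)\delta_{\theta_i},\qquad \mathbb M'=\sum_i\mathbb Q(D_i)\delta_{\theta_i'} .
$$

Let $\zeta$ be the polynomial of degree less than $s$ satisfying $\mathbb M(\zeta v)=\int_Dv\,d\mathbb Q-\mathbb M'v$ for all polynomials $v$ of degree less than $s$. Define $\zeta'$ by exchanging $\mathbb M$ and $\mathbb M'$. The outer rule is

$$
Q_hG:=\frac12\sum_D\Big[\mathbb M\big((1+\zeta)G\big)+\mathbb M'\big((1+\zeta')G\big)\Big]. \tag{5}
$$

It is a stratified rule in the tradition of Haber (1969), symmetrised so that its $\mathcal O(h^{-d})$ weights are nonnegative.

Using independent randomness in the two stages, we combine them as

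$$
\hat I_L:=Q_{h_0}f(J_0)+\sum_{\ell=1}^LQ_{h_\ell}\big[f(J_\ell)-f(J_{\ell-1})\big],\qquad h_\ell^{-1}=\big\lceil (N_L/N_\ell)^{1/d}\big\rceil. \tag{6}
$$

This has the form (2) and costs $\mathcal O((L+1)N_L)$. The telescoping is the standard multilevel or sparse tensor construction. Unlike NKQ, the rule chooses its own nodes, and it uses density values and local moments of $\mathbb Q$ as well as kernel mean embeddings.

## 4 Theoretical Results

For $0<a\le1$ and $0<\kappa\le s$, put

$$
\sigma=a+\kappa,\qquad \nu=\min\{1/2,\ \kappa(1-1/s)\},\qquad r=s+2 .
$$

We say that $f$ satisfies $M(a,\kappa)$ if for every $B$ there is a constant $C_B$ such that

$$
\int_{z_0}^{z_0+\lambda}|\nabla_\delta^rf(z)|^2\,dz\le C_B\,\delta^{2\sigma}\lambda^{1-2\nu}\qquad(|z_0|\le B,\ 0<\delta\le\lambda\le1). \tag{7}
$$

This is a local condition of Besov–Morrey type (cf. Kozono and Yamazaki, 1994). It asks for smoothness $\sigma$ in mean square, and $\nu$ limits how strongly the roughness may concentrate.

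**Theorem 1.** *Suppose that:*

1. *there are $G_0,G_1>0$ with $G_0\le q(\theta)\le G_1$ and $G_0\le p_\theta(x)\le G_1$ for all $x,\theta$;*
2. *each map $\theta\mapsto p_\theta(x)$ is continuous, and $\sup_x\|\theta\mapsto p_\theta(x)\|_s<\infty$.*

*Let $f$ be continuous, let $\frac12<\rho\le\min(\alpha,\beta)$, and set $a=\rho/\alpha$ and $\kappa=d(\rho-\frac12)$.*

*(i) If $e_n(f,S)=\mathcal O(n^{-\rho})$ for every $S$, then $f$ satisfies $M(a,\kappa)$.*

*(ii) If $f$ satisfies $M(a,\kappa)$, then the rule (6), with the largest $L$ allowed by the budget $n$, has root mean squared error $\mathcal O(n^{-\rho}(\log n)^{\rho+2})$ uniformly on every $\mathcal G_S$.*

*(iii) If $f$ is not constant, then $e_n(f,S)\gtrsim n^{-\min(\alpha,\beta)}$ for all sufficiently large $S$.*

Let $\rho^*(f)$ be the supremum of all $\rho$ such that $e_n(f,S)=\mathcal O(n^{-\rho})$ for every $S$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. For every nonconstant locally Lipschitz $f$,*

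$$
\rho^*(f)=\sup\big\{\rho\in(\tfrac12,\min(\alpha,\beta)]:\ f\text{ satisfies }M\big(\rho/\alpha,\ d(\rho-\tfrac12)\big)\big\},
$$

*and (6) reaches error $\Delta$ at cost $\mathcal O(\Delta^{-1/\rho})$ for every $0<\rho<\rho^*(f)$. Moreover, for $\gamma\ge1$,*

$$
\inf_{f\in C^\gamma}\rho^*(f)=\min\Big\{\alpha,\ \beta,\ \frac{\gamma+d/2}{d+1/\alpha}\Big\}.
$$

Thus tailoring the nodes and weights to $f$ never improves the exponent. The assumption $f\in C^{s+1}$ of Chen et al. always gives cost $\tilde{\mathcal O}(\Delta^{-\max(1/\alpha,1/\beta)})$. When $\alpha=\beta$, the order $s+1$ is exactly the Hölder threshold for this cost.

For the hockey-stick function we can be more precise. Put

$$
\rho_1=\frac{s+d/2}{d+s/\alpha},\qquad \rho_2=\frac{3/2+d/2}{d+1/\alpha},\qquad \beta_+=\frac12+\frac{\min(s,3/2)}d .
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $f(z)=z_+$ and $S>0$.*

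*(i) We have $e_n(f,S)\gtrsim n^{-\min(\rho_1,\rho_2)}$. A rule of the form (2) attains this bound up to a constant if $\rho_1\ne\rho_2$, and up to logarithms otherwise.*

*(ii) Among rules (2) with all $w_t\ge0$, the least cost of reaching root mean squared error $\Delta$ on $\mathcal G_S$ has exact order $\Delta^{-1/\alpha-1/\beta_+}$.*

The proofs are in the supplementary material. For the lower bounds, we add to $g$ a narrow bump in $x$ that shifts $J$ by a constant $\epsilon$. Only a few summands of (3) see the bump, yet those few must integrate $\nabla_\epsilon f\circ J$ over all of $\Theta$. Taking $J$ to be a plane wave turns this requirement into a bound on the Fourier coefficients of $\nabla_\epsilon f(z_0+\lambda\cos y)$. The upper bounds rest on a composition estimate which shows, in effect, that no $J\in W_2^s$ is harder than these plane waves.

Assumptions 1 and 2, and membership of $g$ in some $\mathcal G_S$, follow from those of Chen et al. We do not need their restriction that the supremum in Assumption 2 be at most one, which forces $p_\theta\equiv1$ by the Cauchy–Schwarz inequality. When $p_\theta\equiv1$, our hard integrands are a plane wave in $\theta$ plus a bump in $x$. These also satisfy their stronger conditions on $g$ with constants $\mathcal O(S)$, so the lower bounds apply to their class too.

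| Outer function | Rule | Cost exponent |
|---|---|---|
| $C^{s+1}$ | NKQ (upper bound) | $d_{\mathcal X}/s_{\mathcal X}+d/s$ |
| $C^{s+1}$ | MLKQ (upper bound) | $1+d_{\mathcal X}/(2s_{\mathcal X})+d/(2s)$ |
| $C^\gamma$, $\gamma\ge1$ | **optimal (Corollary 1)** | $\max\{1/\alpha,\ 1/\beta,\ (d+1/\alpha)/(\gamma+d/2)\}$ |
| $z_+$ | **optimal (Theorem 2)** | $\max\{1/\rho_1,\ 1/\rho_2\}$ |
| $z_+$ | **optimal with $w_t\ge0$ (Theorem 2)** | $1/\alpha+1/\beta_+$ |

*Table 1: Powers of $1/\Delta$ in the number of evaluations of $g$.*

**Remark 4.1 (The bound involves both stages).** For $f=z_+$, the inner integral alone can be computed at rate $n^{-\alpha}$. Given exact values of $J$, the outer integral can be computed at rate $n^{-\beta_+}$ (Appendix F). For all parameter values, $\min(\rho_1,\rho_2)<\min(\alpha,\beta_+)$. Theorem 2(i) therefore cannot be obtained by discarding a stage. The one-stage quantities are familiar: $\frac12+\frac3{2d}$ occurs in the approximation of zonoids (Bourgain et al., 1989), and $3/2$ is the threshold for truncation in Sobolev spaces (Bourdaud and Meyer, 1991).

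**Remark 4.2 (Scope).** The lower bounds concern the root mean squared error of additive rules. They do not cover fixed-confidence error, sample sizes chosen from observed values of $g$, or nonlinear pooling across different $\theta_t$. Some restriction is needed. Interpolating $g$ on a tensor grid and evaluating (1) exactly for the interpolant uses $\mathcal O(\Delta^{-d_{\mathcal X}/s_{\mathcal X}-d/s})$ values of $g$ for any Lipschitz $f$. For very smooth $g$, Theorem 2 shows that no additive rule can match this when $f=z_+$.

## 5 Examples

We evaluate the exponents at the parameters of three experiments of Chen et al. These are worst-case statements on the cube, not numerical results for their particular integrands.

**Synthetic Experiment.** Here $f(z)=z^2$, both dimensions are one and both orders are two. The optimal cost exponent is $2/5$, against $1$ in the NKQ bound.

**Risk Management in Finance.** Here $f=z_+$, and all dimensions and orders are one. Chen et al. observe an exponent close to $1.9$ for NKQ. The optimal exponent is $10/9$, or $4/3$ with nonnegative outer weights.

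**Value of Information.** The maximum of two inner expectations includes $z_+$ as the case where one of them vanishes. With $d=2$, the cost exponent of every additive rule exceeds $4/5$, however large the smoothness orders are.

## 6 Conclusion

One multilevel rule attains the optimal exponent among additive rules for every locally Lipschitz outer function, and condition (7) identifies that exponent. We have not determined the exact logarithmic factors for general $f$, or for $z_+$ when $\rho_1=\rho_2$. The corresponding questions for deterministic rules and for data-dependent inner sample sizes also remain open here.

# Supplementary Material

Assumptions 1 and 2 hold throughout. Let $E_h(G)$ be the $L_2(\Theta)$ distance from $G$ to the piecewise polynomials of degree less than $s$ on the cubes of side $h$. It is a seminorm.

## A Existing Results on Sobolev Spaces

We use the following standard facts (Adams and Fournier, 2003; Brenner and Scott, 2008).

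**(F1)** Since $s>d/2$, we have $\|u\|_\infty\lesssim\|u\|_s$ and $\|uv\|_s\lesssim\|u\|_s\|v\|_s$. There is a bounded extension operator into $W_2^s(\mathbb R^d)$ whose values are supported in a fixed cube. For $1\le|\mu|\le s$, the $L_{2s/|\mu|}$ norm of $\partial^\mu u$ is $\lesssim\|u\|_s$, and the same holds for the extension. Consequently, composition with a smooth function maps bounded subsets of $W_2^s$ to bounded subsets.

**(F2)** (Bramble–Hilbert.) We have $E_h(G)\lesssim h^i\|G\|_i$ for $i=0,\dots,s$. If $v\in W_2^{s_{\mathcal X}}(\mathcal X)$ vanishes on the grid of mesh $2^{-\ell}/s_{\mathcal X}$, then $\|v\|_{L_2}\lesssim2^{-\ell s_{\mathcal X}}\|v\|_{W_2^{s_{\mathcal X}}}$.

## B Stage I and Stage II Errors

**Lemma 1.** *For $g\in\mathcal G_S$, every realisation satisfies $\|J\|_s+\|J_\ell\|_s\lesssim1$. Moreover, $\mathbb E\|J_\ell-J\|_s^2\lesssim N_\ell^{-2\alpha}$.*

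*Proof.* Expand $g$ in an orthonormal basis of $W_2^s(\Theta)$. The coefficients $g_j(x)$ satisfy $\sum_j\|g_j\|_{W_2^{s_{\mathcal X}}}^2\le S^2$. The operator $\Pi_\ell$ is an orthogonal projection for an equivalent norm, and $g_j-\Pi_\ell g_j$ vanishes on the grid. Apply the Sobolev embedding and (F2) to each coefficient and sum the squares. This gives

$$
\sup_x\big(\|g(x,\cdot)\|_s+\|(g-\Pi_\ell g)(x,\cdot)\|_s\big)\lesssim1,\qquad \int\|(g-\Pi_\ell g)(x,\cdot)\|_s^2\,dx\lesssim N_\ell^{1-2\alpha}.
$$

By (F1) and Assumption 2, these bounds persist after multiplication by $p_\theta(x)$. In particular $\|J\|_s\lesssim1$. Let $Y(x)\in W_2^s$ be the function $\theta\mapsto(g-\Pi_\ell g)(x,\theta)p_\theta(x)$. Then

$$
J_\ell-J=N_\ell^{-1}\sum_iY(U_i)-\mathbb EY(U_1).
$$

This is bounded in $W_2^s$, and its mean square norm is at most $N_\ell^{-1}\int\|Y(x)\|_s^2\,dx\lesssim N_\ell^{-2\alpha}$. ∎

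**Lemma 2.** *If $m_0$ is large enough, $Q_h$ is well defined and has nonnegative weights. For $G\in L_2(\Theta)$,*

$$
\mathbb E|Q_hG-\mathbb QG|^2\lesssim h^dE_h(G)^2 .
$$

*Proof.* Fix $D$, and take supremum norms over $D$. A polynomial $v$ of degree less than $s$ oscillates by $\lesssim\|v\|_\infty/m_0$ on each $D_i$, and $\int_Dv^2\,d\mathbb Q\gtrsim h^d\|v\|_\infty^2$. Hence, for large $m_0$ and with constants independent of $m_0$,

$$
\mathbb M(v^2)\gtrsim h^d\|v\|_\infty^2,\qquad\Big|\int_Dv\,d\mathbb Q-\mathbb M'v\Big|\lesssim h^d\|v\|_\infty/m_0 .
$$

The first inequality shows that $\zeta$ exists and is unique. Taking $v=\zeta$ gives $\|\zeta\|_\infty\lesssim1/m_0$. We may therefore assume $|\zeta|,|\zeta'|\le1$, so the weights are nonnegative.

Let $Q_D$ be the contribution of $D$ to (5). The definitions of $\zeta,\zeta'$ give $Q_Dv=\int_Dv\,d\mathbb Q$. They also give $\mathbb E[\zeta\mid\mathbb M]=0=\mathbb E[\zeta'\mid\mathbb M']$, so $Q_D$ is unbiased. For every such $v$,

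$$
\operatorname{Var}(Q_DG)\le\mathbb E\big(\mathbb M|G-v|+\mathbb M'|G-v|\big)^2\le4\,\mathbb Q(D)\int_D(G-v)^2\,d\mathbb Q .
$$

Minimise over $v$ and sum over the independent cubes. ∎

## C Composition Estimates

We first split $f$ into dyadic pieces by a standard mollification.

**Lemma 3.** *Let $f$ be continuous and satisfy $M(a,\kappa)$. Then $f=\sum_{j\ge0}f_j$ locally uniformly, where the $f_j$ are smooth. For each fixed $i\ge0$ and $B$, and all intervals $V\subset[-B,B]$,*

$$
\sup_V|f_j^{(i)}|\lesssim2^{j(i-\sigma+\nu)},\qquad\int_V|f_j^{(i)}|^2\lesssim2^{2j(i-\sigma)}|V|^{1-2\nu}.
$$

*Proof.* Take $\eta\in C_c^\infty(0,1)$ with integral one, and put

$$
\mathcal K_jf=f-(-1)^r\int\eta(t)\,\nabla^r_{2^{-j}t}f\,dt .
$$

The unshifted term of the difference cancels $f$. Thus $\mathcal K_j$ is convolution with the $2^{-j}$-rescaling of a fixed smooth, compactly supported kernel of integral one. Set $f_0=\mathcal K_0^2f$ and

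$$
f_j=(\mathcal K_j^2-\mathcal K_{j-1}^2)f=(\mathcal K_j+\mathcal K_{j-1})(\mathcal K_j-\mathcal K_{j-1})f .
$$

The series converges locally uniformly to $f$, and the bounds for $j=0$ are immediate.

For $j\ge1$, Minkowski's inequality and (7) give

$$
\int_V|(\mathcal K_j-\mathcal K_{j-1})f|^2\lesssim2^{-2j\sigma}|V|^{1-2\nu}
$$

for intervals $V$ in a bounded set with $|V|\ge2^{-j}$. Put the $i$ derivatives on the kernel of $\mathcal K_j+\mathcal K_{j-1}$. The Cauchy–Schwarz inequality gives the first claim. Young's inequality gives the second when $|V|\ge2^{-j}$. For shorter $V$, the second follows from the first. ∎

The next lemma is the main step in the upper bounds. Step One uses local polynomial approximation in the spirit of Yomdin (1983). The integration by parts in Step Three is due to Bourdaud (1991).

**Lemma 4.** *Let $0<\kappa\le s$, $\nu=\min\{1/2,\kappa(1-1/s)\}$ and $\omega\ge1$. Suppose that $\|u\|_s\le B$, and that the extension of $u$ takes values in $[-B,B]$. Let $F$ be smooth and satisfy*

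$$
\sup_V|F^{(i)}|\le C_F\,\omega^{i+\nu},\qquad\int_V|F^{(i)}|^2\le C_F\,\omega^{2i}|V|^{1-2\nu}
$$

*for $0\le i\le s$ and all intervals $V\subset[-B,B]$. Then, for $w\in W_2^s(\Theta)$,*

$$
E_h(F(u)\,w)\le C(\omega h)^\kappa\|w\|_s ,
$$

*where $C$ depends only on $C_F,B,\kappa,s,d$.*

*Proof.* If $s=1$, then $\nu=0$, so $\|F(u)\|_\infty\lesssim1$ and $\|F(u)\|_1\lesssim\omega$. Now (F1) and (F2) give the bound $\min(1,\omega h)\|w\|_1$, which suffices.

Assume from now on that $s\ge2$. Steps One and Two treat $\kappa<1$, and Step Three treats $\kappa\ge1$.

*Step One: the distribution of slopes on a line.* Let $v\in W_2^s[0,1]$ take values in $[-B,B]$, and put

$$
A=\max\{1,\|v'\|_\infty,\|v^{(s)}\|_{L_2}\},\qquad\Psi=F^2+\omega^{-2}(F')^2,\qquad Z_\tau=\{\tau<|v'|\le2\tau\}.
$$

We claim that

$$
\int_{Z_\tau}\Psi(v)\lesssim(A/\tau)^{2\kappa}\qquad(\tau>0). \tag{8}
$$

We may assume $\tau\le A$, since otherwise $Z_\tau$ is empty. Put $R=(A/\tau)^{1/(s-1)}\ge1$ and $m=\lceil4R\rceil$.

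Cut $[0,1]$ at the multiples of $1/m$, and at points dividing $\int|v^{(s)}|^2$ into $m$ equal parts. On each resulting interval $V$, Taylor's formula gives a polynomial $P$ of degree at most $s-2$ with

$$
|v'-P|\le|V|^{s-3/2}\|v^{(s)}\|_{L_2(V)}\le Am^{1-s}\le\tau/4 .
$$

If $P$ is not constant, cut again wherever $|P|$ equals $\frac34\tau$, $\frac32\tau$ or $3\tau$. We obtain $\mathcal O(R)$ closed intervals, called pieces, with two properties:

- On a piece that meets $Z_\tau$, we have $\tau/2\le|v'|\le4\tau$.
- No piece contains both a point with $|v'|\le\tau$ and a point with $|v'|>2\tau$.

On a piece $V$ that meets $Z_\tau$, the function $v$ is monotone. Therefore

$$
\int_V\Psi(v)\le\frac2\tau\int_{v(V)}\Psi\lesssim\tau^{-2\nu}|V|^{1-2\nu}.
$$

Hölder's inequality gives $\sum_V|V|^{1-2\nu}\lesssim R^{2\nu}$. Since $A\ge\max(1,\tau)$,

$$
(R/\tau)^{2\nu}\le(A/\tau)^{2\nu s/(s-1)}\le(A/\tau)^{2\kappa}. \tag{9}
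$$

This proves (8).

*Step Two: approximation for $\kappa<1$.* Take $\tau=1/(\omega h)$. We bound the squared $L_2$ distance from $F(v)$ to its averages over cells of length $h$, distinguishing three kinds of cell.

On cells where $|v'|\le2\tau$ throughout, Poincaré's inequality and (8) bound the total by a constant times

$$
\tau^{-2}\int_{|v'|\le2\tau}\Psi(v)|v'|^2\lesssim\sum_{i\ge0}4^{-i}(2^iA/\tau)^{2\kappa}\lesssim(A/\tau)^{2\kappa}.
$$

On cells where $|v'|>\tau$ throughout, the total is at most

$$
\int_{|v'|>\tau}\Psi(v)\lesssim\sum_{i\ge0}(2^{-i}A/\tau)^{2\kappa}\lesssim(A/\tau)^{2\kappa}.
$$

Other cells exist only if $\tau\le A$, and each has a cut point of Step One in its interior. Their total length is $\lesssim\min(1,hR)\le(hR)^{2\nu}$. Since $F^2\lesssim\omega^{2\nu}$, they contribute $\lesssim(\omega hR)^{2\nu}=(R/\tau)^{2\nu}$. By (9), the whole squared distance is $\lesssim(A\omega h)^{2\kappa}$.

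Now let $G=F(u)$, and let $\bar G$ be its average on each cube of side $h$. Averaging in the $i$th coordinate defines commuting orthogonal projections $\mathcal A_i$, so

$$
\|G-\bar G\|_{L_2}^2\le\sum_{i=1}^d\|G-\mathcal A_iG\|_{L_2}^2 .
$$

Apply the one-dimensional bound on almost every line parallel to the $i$th axis. We have $A^{2\kappa}\le A^2$, and the integral of $A^2$ over these lines is $\lesssim1+\|u\|_s^2$. Hence $\|G-\bar G\|_{L_2}\lesssim(\omega h)^\kappa$. Finally, since $\nu\le\kappa\le s$,

$$
E_h(Gw)\le\|G-\bar G\|_{L_2}\|w\|_\infty+\|G\|_\infty E_h(w)\lesssim\big((\omega h)^\kappa+\omega^\nu h^s\big)\|w\|_s\lesssim(\omega h)^\kappa\|w\|_s .
$$

*Step Three: the case $\kappa\ge1$.* Here $\nu=1/2$. We show that

$$
\|F(u)\|_1\lesssim\omega,\qquad\|F(u)\|_s\lesssim\omega^s. \tag{10}
$$

By extension and mollification, it suffices to treat smooth $u$ supported in a fixed cube of $\mathbb R^d$.

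For $i\in\{1,s\}$, put $\Phi_i(z)=\int_0^z(F^{(i)})^2$, so that $|\Phi_i|\lesssim\omega^{2i}$ on $[-B,B]$. For any coordinate derivative $\partial$,

$$
\int F^{(i)}(u)^2(\partial u)^{2i}=-(2i-1)\int\Phi_i(u)(\partial u)^{2i-2}\partial^2u\lesssim\omega^{2i}. \tag{11}
$$

For $i=1$, the last inequality uses $\|\partial^2u\|_{L_1}\lesssim1$. For $i=s$, it uses $\|\partial u\|_{L_{2s}}^{2s-2}\|\partial^2u\|_{L_s}\lesssim1$, which follows from (F1). Together with $|F|\lesssim\omega^{1/2}$, this gives the first bound in (10).

A derivative of $F(u)$ of order at most $s$ is a sum of terms $F^{(i)}(u)\,\partial^{\mu_1}u\cdots\partial^{\mu_i}u$ with $\sum_k|\mu_k|\le s$. For $i<s$, we have $|F^{(i)}|\lesssim\omega^s$, and the remaining product is bounded in $L_2$ by (F1). For $i=s$, every factor is a first derivative, and (11) applies after the arithmetic–geometric mean inequality. This proves (10).

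The product rule and (F1) now give $\|F(u)w\|_i\lesssim\omega^i\|w\|_s$ for $i\in\{1,s\}$. The result follows from (F2), because $\min\{\omega h,(\omega h)^s\}\le(\omega h)^\kappa$. ∎

**Proposition 1.** *Let $f$ be continuous and satisfy $M(a,\kappa)$, and put $J_{-1}=0$. Uniformly on $\mathcal G_S$,*

$$
\Big(\mathbb E\big|(Q_h-\mathbb Q)[f(J_\ell)-f(J_{\ell-1})]\big|^2\Big)^{1/2}\lesssim N_\ell^{-\alpha a}\,h^{\kappa+d/2},
$$

*with an extra factor $1+\ell$ if $a=1$. Moreover, $(\mathbb E\|f(J_\ell)-f(J)\|_\infty^2)^{1/2}\lesssim N_\ell^{-\alpha a}$.*

*Proof.* Put $u=J_{\ell-1}$ and $w=J_\ell-J_{\ell-1}$. Both are bounded in $W_2^s$ by Lemma 1.

By Lemma 3, Lemma 4 applies with $\omega=2^j$ to both $2^{j\sigma}f_j$ and $2^{j(\sigma-1)}f_j'$. Apply it to $f_j(u+w)$ and $f_j(u)$ separately, and also under the integral in

$$
f_j(u+w)-f_j(u)=\int_0^1f_j'(u+tw)\,w\,dt .
$$

Together these give

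$$
E_h\big(f_j(u+w)-f_j(u)\big)\lesssim h^\kappa2^{-ja}\min\{1,2^j\|w\|_s\}.
$$

By Lemmas 1 and 2 and Minkowski's inequality, the first quantity in the proposition is

$$
\lesssim h^{\kappa+d/2}\sum_{j\ge0}2^{-ja}\min\{1,2^jN_\ell^{-\alpha}\}.
$$

Summing gives the first claim.

For $z,z'$ in a bounded interval, Lemma 3 and $\nu<\kappa$ give

$$
|f(z)-f(z')|\lesssim\sum_j2^{j(\nu-\sigma)}(2^j|z-z'|)^a\lesssim|z-z'|^a .
$$

The second claim follows from Lemma 1 and Jensen's inequality. ∎

## D A Two-Stage Lower Bound

**Lemma 5.** *Let an additive rule have cost at most $n$, and let $K\ge1$. There is a deterministic function $b$ with*

$$
\|b\|_{\rm mix}\lesssim K^\alpha,\qquad\int b(x,\theta)p_\theta(x)\,dx=1\quad\text{for all }\theta,
$$

*such that $H:=\{t:\ b(x_i^{(t)},\theta_t)\ne0\text{ for some }i\}$ satisfies $\mathbb E|H|\le n/K$.*

*Proof.* Split $\mathcal X$ into $\lceil K^{1/d_{\mathcal X}}\rceil^{d_{\mathcal X}}$ equal cubes. The interior of one of them contains at most $n/K$ nodes in expectation. Rescale a fixed smooth nonnegative bump to obtain $\psi$ supported in that interior, with $\int\psi=1$ and $\|\psi\|_{W_2^{s_{\mathcal X}}}\lesssim K^\alpha$.

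The function $\theta\mapsto\int\psi p_\theta$ is at least $G_0$ and is bounded in $W_2^s$. By (F1), its reciprocal is also bounded in $W_2^s$. Take $b(x,\theta)=\psi(x)/\int\psi p_\theta$. ∎

For $\Omega\ge1$, let $\xi_\Omega$ be the difference of two independent uniform vectors in $[0,\Omega]^d$. Write $\hat q(\xi)=\int e^{\mathrm i\xi\cdot\theta}\,d\mathbb Q(\theta)$. The following lemma is a variant of the exponential-sum inequality of Vybíral (2020).

**Lemma 6.** *There is $c_1>0$ such that, for any $m\le c_1\Omega^d$ points $\theta_t$ and any complex numbers $\gamma_0,\dots,\gamma_m$,*

$$
\mathbb E\Big|\sum_{t=1}^m\gamma_te^{\mathrm i\xi_\Omega\cdot\theta_t}-\gamma_0\,\hat q(\xi_\Omega)\Big|^2\gtrsim|\gamma_0|^2\,\Omega^{-d}.
$$

*Proof.* Work in $L_2$ of the uniform probability measure on $[0,\Omega]^d$. Let $\mathcal C$ be the positive operator with kernel $\hat q(v-v')$. Plancherel's theorem gives $\|\mathcal C\|\le G_1(2\pi/\Omega)^d$.

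If every coordinate of $\xi$ has modulus at most $1/d$, then $|\hat q(\xi)|\ge\cos1>1/2$. For $\xi=\xi_\Omega$, this event has probability at least $(d\Omega)^{-d}$. Thus $\|\mathcal C\|_{\rm HS}^2\ge\frac14(d\Omega)^{-d}$.

The expectation in the lemma equals $\|\mathcal B-\gamma_0\mathcal C\|_{\rm HS}^2$ for an operator $\mathcal B$ of rank at most $m$. Projecting orthogonally to the range of $\mathcal B$ bounds it below by

$$
|\gamma_0|^2\big(\|\mathcal C\|_{\rm HS}^2-m\|\mathcal C\|^2\big).
$$

This is $\gtrsim|\gamma_0|^2\Omega^{-d}$ when $c_1$ is small. ∎

For a $2\pi$-periodic function $\phi$, write $\hat\phi(k)=\frac1{2\pi}\int_0^{2\pi}\phi(y)e^{-\mathrm iky}\,dy$.

**Proposition 2.** *There are constants $c_*\in(0,\frac12]$, $c>0$ and $C_0\ge1$, independent of $f$ and $S$, with the following property. Put $c_0=c_*S$. Let $f$ be continuous, let $K,R\ge1$, and suppose that*

$$
|z_0|\le S/2,\qquad0<\lambda\le c_0R^{-s},\qquad0<\epsilon\le c_0K^{-\alpha}.
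$$

*Then $\phi(y)=(\nabla_\epsilon f)(z_0+\lambda\cos y)$ satisfies*

$$
e_n(f,S)^2\ge c\sum_{k\ge1:\ (kR)^d\ge C_0n/K}(kR)^{-d}\,|\hat\phi(k)|^2. \tag{12}
$$

*Proof.* Take an additive rule of cost at most $n$ and worst-case error $e$. Let $b$ and $H$ be given by Lemma 5. For $y\in\mathbb R$ and $\xi\in[-R,R]^d$, set

$$
u(x,\theta)=z_0+\lambda\cos(y+\xi\cdot\theta).
$$

If $c_*$ is small, both $u$ and $u+\epsilon b$ belong to $\mathcal G_S$. Their inner expectations are $u$ and $u+\epsilon$.

In $\hat I(u+\epsilon b)-\hat I(u)$, all summands outside $H$ cancel. Each remaining summand depends on $(y,\xi)$ only through $y+\xi\cdot\theta_t$. The difference between the errors on the two inputs is therefore

$$
\mathcal E(y,\xi)=\sum_{t\in H}\chi_t(y+\xi\cdot\theta_t)-\int\phi(y+\xi\cdot\theta)\,d\mathbb Q(\theta).
$$

Here the $\chi_t$ are random bounded periodic functions that do not depend on $(y,\xi)$. For each $(y,\xi)$, we have $\mathbb E\,\mathcal E(y,\xi)^2\le4e^2$.

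The $k$th Fourier coefficient of $\mathcal E$ in $y$ is

$$
\sum_{t\in H}\hat\chi_t(k)\,e^{\mathrm ik\xi\cdot\theta_t}-\hat\phi(k)\,\hat q(k\xi).
$$

Take $\xi=\xi_R$, independent of the rule, so that $k\xi$ has the law of $\xi_{kR}$. With probability at least $1/2$, we have $|H|\le2n/K$. On this event, Lemma 6 applies to every $k$ in (12), provided $C_0\ge2/c_1$. Averaging over $y$, $\xi$ and the rule, and using Parseval's identity, proves (12). ∎

## E Proof of Theorem 1 and Corollary 1

**Part (i).** Fix $B$, and choose $S\ge2B$ so large that $c_0\ge2r$. Let $|z_0|\le B$ and $0<\delta\le\lambda\le1$. For each $j\ge0$, apply Proposition 2 with amplitude $2r\lambda$ and

$$
R=\lambda^{-1/s},\qquad\epsilon=\delta,\qquad K=\delta^{-1/\alpha},\qquad n=C_0K(2^jR)^d .
$$

Since $e_n(f,S)\lesssim n^{-\rho}$ for all $n\ge1$, we obtain

$$
\sum_{2^j\le k<2^{j+1}}|\hat\phi(k)|^2\lesssim(2^jR)^dn^{-2\rho}\asymp\delta^{2a}(2^jR)^{-2\kappa}.
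$$

Write $\phi(y)=\Phi(\cos y)$, where $\Phi(t)=(\nabla_\delta f)(z_0+2r\lambda t)$. Grouping the cosine series into dyadic blocks gives

$$
\Phi=\hat\phi(0)+\sum_{j\ge0}P_j\quad\text{in }L_2[-1,1].
$$

Each $P_j$ is a polynomial of degree less than $2^{j+1}$, and $\|P_j(\cos\cdot)\|_{L_2}\lesssim\delta^a(2^jR)^{-\kappa}$.

Differentiating the trigonometric polynomial $P_j(\cos\cdot)$ multiplies its $L_2$ norm by at most $2^{j+1}$. Since $\arccos$ is smooth on $[0,\frac12]$, it follows that

$$
\|P_j^{(i)}\|_{L_2[0,1/2]}\lesssim2^{ji}\delta^a(2^jR)^{-\kappa}\qquad(0\le i\le r-1).
$$

Put $\tau=\delta/(2r\lambda)\le1/(2r)$. As $0<\kappa<r-1$,

$$
\|\nabla_\tau^{r-1}\Phi\|_{L_2[0,1/(2r)]}\lesssim\delta^aR^{-\kappa}\sum_j2^{-j\kappa}\min(1,2^j\tau)^{r-1}\lesssim\delta^aR^{-\kappa}\tau^\kappa .
$$

Changing variables gives

$$
\int_{z_0}^{z_0+\lambda}|\nabla_\delta^rf|^2\lesssim\delta^{2\sigma}\lambda^{1-2\kappa(1-1/s)}.
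$$

This is (7) if $\kappa(1-1/s)\le1/2$. Otherwise $\nu=1/2$, and the case $\lambda=1$ implies (7) for all $\lambda$.

**Part (ii).** Since $Q_h$ integrates constants exactly,

$$
\hat I_L-I=\sum_{\ell=0}^L(Q_{h_\ell}-\mathbb Q)[f(J_\ell)-f(J_{\ell-1})]+\mathbb Q[f(J_L)-f(J)]. \tag{13}
$$

We have $\alpha a=\rho$ and $\kappa+d/2=d\rho$. By Proposition 1, each term has root mean square $\lesssim(L+1)N_L^{-\rho}$. The cost is $\mathcal O((L+1)N_L)$, so the budget allows $N_L\gtrsim n/\log n$, with $L\lesssim\log n$. Summing proves the claim.

**Part (iii).** Choose $z_1<z_2$ with $f(z_1)\ne f(z_2)$, and let $S\ge2\max_i|z_i|$. Consider an additive rule of cost at most $n$ and error $e$. By monotonicity in $n$, we may take $n$ large.

First apply Lemma 5 with $K=2n$. Divide $[z_1,z_2]$ into equal steps $\epsilon\asymp n^{-\alpha}$ with $\epsilon\le c_0K^{-\alpha}$. Some step starts at a point $z_0$ with $|\nabla_\epsilon f(z_0)|\gtrsim\epsilon$. With probability at least $1/2$, the set $H$ is empty, and the outputs on $z_0$ and $z_0+\epsilon b$ agree. Thus $e\gtrsim n^{-\alpha}$.

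Next repeat the proof of Proposition 2 for the single input $u$. All $T$ summands now replace $H$, we have $\mathbb ET\le n$, and $\phi(y)=f(z_0+\lambda\cos y)$. With $R^d=C_0n$ and $\lambda=c_0R^{-s}$, this gives $e\gtrsim R^{-d/2}|\hat\phi(1)|$ for every $z_0\in[z_1,z_2]$. By continuity of $f$,

$$
\int_{z_1}^{z_2}\hat\phi(1)\,dz_0=\frac1{2\pi}\int_0^{2\pi}\cos y\int_{z_1+\lambda\cos y}^{z_2+\lambda\cos y}f(z)\,dz\,dy=\frac\lambda2\big(f(z_2)-f(z_1)\big)+o(\lambda).
$$

Hence $e\gtrsim R^{-d/2-s}\asymp n^{-\beta}$. ∎

**Proof of Corollary 1.** The smoothness in Theorem 1 is $\sigma=\rho(d+1/\alpha)-d/2$. It is less than one for $\rho$ near $1/2$, so a locally Lipschitz $f$ satisfies (7) for such $\rho$. The first two assertions now follow from Theorem 1.

If $f\in C^\gamma$ and $\sigma\le\gamma$, then $|\nabla_\delta^rf|\lesssim\delta^\sigma$ locally, so (7) holds. If $\gamma<\sigma$, choose $\gamma<\gamma'<\sigma$ and take

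$$
f(z)=\sum_{j\ge0}2^{-j\gamma'}\cos(2\pi2^jz)\in C^\gamma .
$$

For $\delta=2^{-j-1}$, Parseval's identity gives $\int_0^1|\nabla_\delta^rf|^2\gtrsim\delta^{2\gamma'}$, which violates (7). ∎

## F Proof of Theorem 2

**Part (i), lower bound.** Take $z_0=0$ in Proposition 2. Then $\phi(y)=\int_0^\epsilon\mathbf 1\{\lambda\cos y>-t\}\,dt$. For odd $k$ with $k\epsilon\le\lambda/2$,

$$
|\hat\phi(k)|=\frac1{\pi k}\int_0^\epsilon\cos\big(k\arcsin(t/\lambda)\big)\,dt\gtrsim\frac\epsilon k .
$$

First choose $R^{d+s/\alpha}=C_0n$, $K=R^{s/\alpha}$, $\lambda=c_0R^{-s}$ and $\epsilon=\lambda/2$. The term $k=1$ of (12) gives

$$
e_n\gtrsim R^{-s-d/2}\asymp n^{-\rho_1}.
$$

Next choose $R=1$, $\lambda=c_0$, $k_0^{d+1/\alpha}=C_0n$, $K=k_0^{1/\alpha}$ and $\epsilon=c_0/(6k_0)$. The odd $k\in[k_0,3k_0]$ give

$$
e_n^2\gtrsim k_0\cdot k_0^{-d}\cdot k_0^{-4}\asymp n^{-2\rho_2}.
$$

**Part (i), upper bound.** The function $\nabla_\delta^rf$ is $\mathcal O(\delta)$ and is supported in $[-r\delta,0]$. The integral in (7) is therefore $\mathcal O(\delta^3)$, and $M(a,\kappa)$ holds whenever $\sigma-\nu\le1$. Equivalently, it holds whenever $a+\kappa/s\le1$ and $a+\kappa\le3/2$.

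In the variables $X=\alpha a$ and $Y=\frac12+\kappa/d$, these constraints read

$$
\tau_iX+(1-\tau_i)Y\le\rho_i\quad(i=1,2),\qquad\tau_1=\frac{s/\alpha}{d+s/\alpha},\quad\tau_2=\frac{1/\alpha}{d+1/\alpha}.
$$

Put $\rho=\min(\rho_1,\rho_2)$, which lies strictly between $1/2$ and $\min(\alpha,\beta)$. The point $X=Y=\rho$ satisfies both constraints, so Theorem 1(ii) gives the rate up to logarithms.

Suppose now that $\rho_1\ne\rho_2$, and let $\tau=\tau_i$ for the index with $\rho_i=\rho$. For a small fixed $\delta>0$, both points

$$
(X,Y)=\big(\rho\pm(1-\tau)\delta,\ \rho\mp\tau\delta\big)
$$

satisfy the constraints, with $0<a<1$ and $0<\kappa<s$. In (6), take $N_L\asymp n$ and change the meshes to

$$
h_\ell^{-1}=\Big\lceil\big(nN_\ell^{-1}\Gamma_\ell^{-\delta/(2\beta)}\big)^{1/d}\Big\rceil,\qquad\Gamma_\ell=\max\{N_\ell/n^\tau,\ n^\tau/N_\ell\}.
$$

The cost is $\lesssim\sum_\ell\big(N_\ell+n\Gamma_\ell^{-\delta/(2\beta)}\big)\lesssim n$.

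At each level, choose the sign for which $(N_\ell/n^\tau)^{Y-X}=\Gamma_\ell^{-\delta}$. Since $Y\le\beta$, Proposition 1 bounds the error of that level by a constant times

$$
N_\ell^{-X}h_\ell^{dY}\le n^{-\rho}(N_\ell/n^\tau)^{Y-X}\Gamma_\ell^{\delta/2}=n^{-\rho}\Gamma_\ell^{-\delta/2}.
$$

These bounds sum to $\mathcal O(n^{-\rho})$. The last term of (13) is $\mathcal O(n^{-\alpha})$ by Lemma 1.

**Part (ii), upper bound.** For $u$ bounded in $W_2^s$, we claim that $E_h(u_+)\lesssim h^{\min(s,3/2)}$. For $s=1$, this follows from $\|u_+\|_1\le\|u\|_1$. For $s\ge2$, the function $z_+$ satisfies $M(\frac12,1)$, with $\sigma=\frac32$ and $\nu=\frac12$. Apply Lemma 4 to its dyadic pieces with both $\kappa=1$ and $\kappa=2$:

$$
E_h(u_+)\lesssim\sum_j2^{-3j/2}\min\{2^jh,(2^jh)^2\}\lesssim h^{3/2}.
$$

By Lemmas 1 and 2, the rule $Q_h[(J_\ell)_+]$ has nonnegative outer weights, cost $\mathcal O(N_\ell h^{-d})$ and error $\mathcal O(N_\ell^{-\alpha}+h^{d\beta_+})$. Take $N_\ell\asymp\Delta^{-1/\alpha}$ and $h^{-d}\asymp\Delta^{-1/\beta_+}$.

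**Part (ii), lower bound.** Let a rule (2) with $w_t\ge0$ have cost $n$ and error at most $\Delta\le c_0/32$. Then

$$
\tilde I(g):=\hat I(g)+\hat I(-g)=\sum_tw_t\Big|\sum_iw_{i,t}\,g(x_i^{(t)},\theta_t)\Big|
$$

estimates $\mathbb Q|J|$ with error at most $2\Delta$. Put $m_t=w_t|\sum_iw_{i,t}|$.

*Step One: much of the weight lies on few summands.* Set $\epsilon=32\Delta$ and $K=(c_0/\epsilon)^{1/\alpha}$, and take $b$ and $H$ from Lemma 5.

The constant input $\epsilon$ gives $\mathbb E|1-\sum_tm_t|\le1/16$. The input $\epsilon(b-1)$ has $J=0$ and $\tilde I\ge\epsilon\sum_{t\notin H}m_t$, so $\mathbb E\sum_{t\notin H}m_t\le1/16$. By Markov's inequality, with probability at least $1/2$,

$$
\sum_{t\in H}m_t\ge\frac12\qquad\text{and}\qquad1\le|H|\le\frac{4n}K .
$$

On this event, $\sum_tm_t^2\ge K/(16n)$.

*Step Two: the remaining summands cannot compensate.* The characteristic function of $\xi_\Omega$ is nonnegative. Conditionally on the rule, it follows that

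$$
\mathbb E\Big|\sum_tm_te^{\mathrm i\xi_\Omega\cdot\theta_t}\Big|^2\ge\sum_tm_t^2 .
$$

The density of $\xi_\Omega$ is at most $\Omega^{-d}$, so Plancherel's theorem gives $\mathbb E|\hat q(\xi_\Omega)|^2\le G_1(2\pi/\Omega)^d$. Put $\Omega_0^d=64G_1(2\pi)^dn/K\ge1$. On the event of Step One, for every $\Omega\ge\Omega_0$,

$$
\mathbb E\Big|\sum_tm_te^{\mathrm i\xi_\Omega\cdot\theta_t}-\hat q(\xi_\Omega)\Big|^2\ge\frac K{64n}.
$$

Test $\tilde I$ on $g=c_0R^{-s}\cos(y+\xi_R\cdot\theta)$. For even $k\ge2$, the $k$th Fourier coefficient of $|\cos y|$ has modulus $2/(\pi(k^2-1))$. Parseval's identity, used as in Proposition 2, gives

$$
\Delta^2\gtrsim\frac Kn\,R^{-2s}\sum_{k\ge2\text{ even},\ kR\ge\Omega_0}k^{-4}.
$$

Taking $R=1$ and $R=\Omega_0$ yields $\Delta^2\gtrsim\Omega_0^{-d-\min(3,2s)}$, that is, $\Delta\gtrsim(K/n)^{\beta_+}$. Since $K\asymp\Delta^{-1/\alpha}$, we conclude that $n\gtrsim\Delta^{-1/\alpha-1/\beta_+}$. ∎
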